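# Reference-Free Novelty Detection for Hierarchical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conformal methods for finding anomalous groups need a reference set of groups known to be clean. We ask what can be detected without one, assuming only that the units of a clean group are independent draws from a distribution specific to that group. The sharp upper bound on the local false discovery rate turns out to be the ratio of the log-convex minorant of the group density to the density itself. A procedure based on this bound controls the false discovery rate (FDR) in finite samples. For discrete data, it matches every valid procedure at every distribution and sample size, up to a factor in the FDR level that depends on neither. In a Gaussian random-effects model with rare anomalies, we find the exact reference-free detection boundary and show that the procedure attains it. For a nonparametric family without group effects, it attains the optimal asymptotic number of discoveries.

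**Keywords:** novelty detection, hierarchical structure, empirical null, detection boundary.

## 1 Introduction

Detecting anomalies with error control requires some knowledge of what is normal. Conformal methods obtain it from a clean reference sample (Bates et al., 2023; Marandon et al., 2024). That sample must be large when anomalies are rare: finding $k$ anomalies among $m$ test points takes on the order of $m/k$ reference points (Mary & Roquain, 2022). Methods that use no reference sample typically assume that the null distribution is Gaussian (Efron, 2004; Roquain & Verzelen, 2022) or symmetric (Arias-Castro & Chen, 2017; Xiang & Weinstein, 2026).

Building on Lee & Ren (2025), Kim & Cho (2026) developed conformal novelty detection for grouped data, such as battery cells nested in modules. In their model, each clean group is an independent and identically distributed (IID) sample from its own random distribution. Their group-level procedure, HC-GND, compares test groups with clean reference groups. Their application also shows why such a reference is hard to obtain: a pack labeled normal produced many detections, and modules in the same pack may be dependent. This raises a question. *Can the test groups calibrate themselves, with no reference set at all?*

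For ungrouped data the answer is no, because the whole test sample could be null. For grouped data there is a constraint that conformal arguments leave unused. If clean groups often contain exactly two extreme units, then they must also often contain one or three. A shortage of the latter patterns is therefore evidence against the groups that show the former.

We determine how much information this constraint carries. Our contributions fall into two parts. First, we identify the largest share of any observed pattern that clean groups can explain (Theorem 2.1), and turn it into a procedure with finite-sample FDR control (Theorem 2.2). Clean groups need not share a common law, and anomalous groups are arbitrary. Second, we prove three optimality results: a finite-sample comparison with every valid procedure (Theorem 3.1), an exact detection boundary under Gaussian random effects (Theorem 3.2), and an exact asymptotic optimum in a nonparametric family (Theorem 3.3). Above the boundary, the procedure has full asymptotic power with no reference groups. By contrast, any method whose validity rests on hierarchical exchangeability alone needs a number of reference groups that grows polynomially in $m$.

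Several of the ideas have antecedents. Peng et al. (2020) use second-best scores to estimate the FDR without decoys, within parametric mixtures. Vovk (2025) reviews the gap between the IID and exchangeability assumptions for finite sequences. Bounding a mixture by its largest admissible null component goes back at least to Blanchard et al. (2010). Pearson & Lladser (2020) compute the largest product component of a binary distribution by passing to a polyhedron on the logarithmic scale, as we do in Lemma 2.1. Log-convexity of mixture frequencies underlies the estimator of Chao (1987), and logarithmic limits of moment cones are studied by Blekherman et al. (2022). To our knowledge, the sharp local bound and the detection limits below are new.

Section 2 presents the bound and the procedure, Section 3 analyzes power, and Section 4 discusses limitations. Proofs are collected in the appendix.

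## 2 Reference-free novelty detection for hierarchical data

We write $[K]=\{1,\dots,K\}$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. For $z\in\mathcal X^K$ and any map $\sigma:[K]\to[K]$, let $z_\sigma=(z_{\sigma(1)},\dots,z_{\sigma(K)})$. For a function $f$ on $\mathcal X$, let $f^{\otimes K}(z)=\prod_j f(z_j)$. The total mass of a measure $\iota$ is $|\iota|$.

### 2.1 Problem setup

We observe only $m$ test groups $Z_i=(X_{i,1},\dots,X_{i,K})\in\mathcal X^K$, with $K\ge2$. An unknown set $\mathcal H_0\subseteq[m]$ indexes the null (clean) groups, and $\mathcal H_1=[m]\setminus\mathcal H_0$.

**Assumption 2.1.** *There are possibly random distributions $(P_i)_{i\in\mathcal H_0}$ such that, conditionally on them, the variables $X_{i,j}$, $i\in\mathcal H_0$, $j\in[K]$, are independent with $X_{i,j}\sim P_i$.*

Kim & Cho (2026) take the $P_i$ to be IID. Here their joint law is arbitrary, so pack effects and drift are allowed. Nothing is assumed about the non-null groups. We seek a rejection set $\mathcal R\subseteq[m]$ with

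$$\mathrm{FDR}(\mathcal R)=\mathbb E\left[\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1}\right]\le\alpha .$$

A *de Finetti measure* is a measure on $\mathcal X^K$ of the form $\int P^{\otimes K}\,\Pi(dP)$, where $\Pi$ is a finite measure on the probability distributions on $\mathcal X$. The law of a null group is a de Finetti measure, and this class is closed under sums and nonnegative multiples.

### 2.2 E-values from adjacent counts

We first illustrate the mechanism. Fix a subset of $\mathcal X$ whose elements are called extreme. Let $C_i$ be the number of extreme units in group $i$, and let $M_c=|\{i:C_i=c\}|$.

**Proposition 2.1.** *Fix $s\in[K-1]$, and set*

$$\gamma=\frac12+\sqrt{\frac14+\frac{(s+1)(K-s+1)}{s(K-s)}},\qquad e_i=\frac{m\,\mathbb 1\{C_i=s\}}{\gamma\sqrt{(M_{s-1}+1)(M_{s+1}+1)}}.$$

*Under Assumption 2.1, $\sum_{i\in\mathcal H_0}\mathbb E[e_i]\le m$. Consequently, the FDR is at most $\alpha$ for the rule that rejects $\{i:C_i=s\}$ when $\gamma\sqrt{(M_{s-1}+1)(M_{s+1}+1)}\le\alpha M_s$, and rejects nothing otherwise.*

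The $e_i$ are thus compound e-values (Ignatiadis et al., 2024), and the rule is the eBH procedure (Wang & Ramdas, 2022). For $K=10$ and $s=2$ we have $\gamma<1.9$. If 19 groups have exactly two extreme units and no group has one or three, all 19 are rejected at level $0.1$, however large $m$ is.

### 2.3 The log-convex minorant

Proposition 2.1 compares a pattern with two neighbors whose average is that pattern. In general, the comparison is with resamples of a group's own values. A random map $\sigma:[K]\to[K]$ is *balanced* if $\mathbb E|\sigma^{-1}(j)|=1$ for every $j$, so that each unit is used once on average.

**Definition 2.1 (Log-convex minorant).** *For a positive, permutation-invariant function $u$ on $\mathcal X^K$, let*

$$\check u(z)=\min_{\sigma\text{ balanced}}\exp\big\{\mathbb E\log u(z_\sigma)\big\}.\tag{1}$$

When $u$ is viewed as a function of the multiplicities of the values in $z$, $\log\check u$ is the lower convex envelope of $\log u$. The minimization is a finite linear program. The map $u\mapsto\check u$ is monotone and homogeneous of degree one, and $\inf u\le\check u\le u$.

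**Lemma 2.1.** *We have $\check u(z)=\max\{f^{\otimes K}(z): f\ge0,\ f^{\otimes K}\le u\}$. The maximum is attained by a function that vanishes outside $\{z_1,\dots,z_K\}$.*

Suppose that groups and their labels are drawn independently, and that a group has marginal law $Q$. The part of $Q$ contributed by null groups is a de Finetti measure $\nu\le Q$, and $d\nu/dQ$ is the local FDR. The data determine $Q$ but not $\nu$. The next theorem gives the sharp bound on the local FDR.

**Theorem 2.1.** *Let $\mathcal X$ be a finite set or $\mathbb R^d$, and let $Q$ have a positive, continuous, permutation-invariant density $q$.*

*(a) Every de Finetti measure $\nu\le Q$ has density at most $\check q$ almost everywhere.*

*(b) For every $z$ and $\epsilon\in(0,1)$, some de Finetti measure $\nu\le Q$ has a continuous density that is at least $(1-\epsilon)\check q(z)$ at $z$.*

Hence $\check q$ plays the role of an empirical null, and $\check q/q$ is the best bound on the local FDR that $Q$ supports.

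### 2.4 Reference-free group-level novelty detection

Fix a partition of $\mathcal X$ into $L$ cells, and replace each unit by the index of its cell, so that $Z_i\in[L]^K$. The *type* $[z]$ of $z\in[L]^K$ is the set of its rearrangements. There are $N=\binom{L+K-1}{K}$ types. Let $M(z)=|\{i:Z_i\in[z]\}|$.

Choose $\tilde\alpha\in(0,\alpha)$, and set $\delta=\alpha-\tilde\alpha$ and $t=\log(2N/\delta)$. Define

$$u(z)=\frac{\big(\sqrt{M(z)}+\sqrt t\big)^2}{|[z]|},\qquad \hat V(z)=\Big(\sqrt{|[z]|\,\check u(z)}+\sqrt t\Big)^2,\qquad \hat\ell_i=1\wedge\frac{\hat V(Z_i)}{M(Z_i)}.\tag{2}$$

Here $\hat V(z)$ is an upper confidence bound for the number of null groups of type $[z]$. We apply the step-up rule of Sun & Cai (2007) to the $\hat\ell_i$, and call the result *reference-free group-level novelty detection* (RF-GND).

---

**Algorithm 1** Reference-Free Group-level Novelty Detection (RF-GND)

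**Input:** Groups $Z_1,\dots,Z_m$, a partition of $\mathcal X$, levels $\tilde\alpha<\alpha$.

1. Compute the type counts $M(z)$.
2. Compute $\check u$ at each observed type by (1), and $\hat\ell_i$ by (2).
3. Sort $\hat\ell_{(1)}\le\dots\le\hat\ell_{(m)}$, breaking ties uniformly at random.
4. Find $k^*=\max\{k\in\{0,\dots,m\}:\hat\ell_{(1)}+\dots+\hat\ell_{(k)}\le\tilde\alpha k\}$.

**Output:** The set $\mathcal R_{\rm RF}$ of the first $k^*$ groups.

---

**Theorem 2.2.** *Under Assumption 2.1, $\mathrm{FDR}(\mathcal R_{\rm RF})\le\alpha$ for every $m$ and every fixed partition.*

By construction, RF-GND rejects every group with $\hat\ell_i\le\tilde\alpha$. It also rejects at least as many groups as any set on which the $\hat\ell_i$ average at most $\tilde\alpha$.

## 3 Power analysis

### 3.1 Settings

In this section the groups are IID from a permutation-invariant law $Q$. In asymptotic statements, $K$ is fixed, $m\to\infty$, and RF-GND uses $\delta=\alpha/m$.

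A possibly randomized reference-free procedure is called *valid at level $\alpha$* if, for every $\mathcal H_0$, its FDR is at most $\alpha$ whenever the following hold:

1. The null groups are IID from a de Finetti probability measure.
2. The non-null groups are IID from some permutation-invariant law, independently of the null groups.

This asks for less than Theorem 2.2 provides, which makes the lower bounds stronger. They all follow from the next lemma.

**Lemma 3.1.** *Let $h:\mathcal X^K\to[0,1]$ be permutation invariant, and let $\iota$ be a finite measure such that $hQ+\iota$ is a de Finetti measure. Every procedure that is valid at level $\alpha$ satisfies*

$$\mathbb E_Q\left[\frac{\sum_{i\in\mathcal R}h(Z_i)}{|\mathcal R|\vee1}\right]\le\alpha\,e^{m|\iota|}.$$

For example, suppose that units are contaminated independently with a common probability, given the group's inlier and outlier distributions. Then $Q$ is itself a de Finetti measure, and taking $h=1$ gives $\mathbb P(\mathcal R\ne\emptyset)\le\alpha$. Reference-free detection therefore needs outlier counts that do not follow a binomial mixture. The group-level simulations of Kim & Cho (2026), which place one to three outliers among ten units, have such counts.

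As a benchmark, consider a procedure such as HC-GND that uses $n$ reference groups and controls the FDR under hierarchical exchangeability alone. Let $\pi$ be the probability that a test group is non-null. Had the reference groups been drawn from $Q$, every group could be regarded as null, and the probability of any rejection would be at most $\alpha$. The law of the actual reference sample is within total variation distance $n\pi$ of $Q^{\otimes n}$. Hence

$$\mathbb P(\mathcal R\ne\emptyset)\le\alpha+n\pi,\tag{3}$$

whatever the signal strength.

### 3.2 Finite-sample comparison with all valid procedures

Let $\mathcal X=[L]$, and let $Q$ have mass function $q$, which may have zeros. A sample of $m$ groups cannot resolve probabilities below $1/m$, so we put

$$q_m=q+1/m,\qquad \ell_m=\check q_m/q_m,$$

where $\check q_m$ is the minorant of $q_m$. Let $C=eN(K\wedge L)^K$.

**Theorem 3.1.** *The following hold for every $q$ and $m$.*

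*(a) With probability at least $1-\delta$, $\hat\ell_i\le144\,t\,\ell_m(Z_i)$ for all $i$.*

*(b) Every procedure $\mathcal R$ that is valid at level $\alpha'$ satisfies*

$$\mathbb E\left[\frac{\sum_{i\in\mathcal R}\ell_m(Z_i)}{|\mathcal R|\vee1}\right]\le C\alpha'.$$

*Consequently, on the same data,*

$$\mathbb P\big(|\mathcal R_{\rm RF}|\ge|\mathcal R|\big)\ge1-\delta-144\,t\,C\alpha'/\tilde\alpha .$$

The constants are large and have not been optimized, but they depend on neither $q$ nor $m$. Up to these constants, the single function $\ell_m$ determines what can be discovered.

### 3.3 The detection boundary under random effects

We now use the rare-signal calibration of Donoho & Jin (2004). Each group is generated as

$$Z=W\mathbf 1+\xi+\mu_m\mathbf 1_O,\qquad W\sim N(0,\tau^2),\quad \xi\sim N_K(0,\mathrm{Id}),\quad \mu_m=\sqrt{2\rho\log m},\tag{4}$$

where $\tau\ge0$, $\rho>0$, and $W$, $\xi$ and the outlier set $O\subseteq[K]$ are independent.

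With probability $1-m^{-\beta}$, where $0<\beta<1$, we have $O=\emptyset$ and the group is null. Otherwise $|O|=s$ with probability $w_s>0$, for $s$ in a fixed set $\mathcal S\subseteq[K-1]$, and $O$ is uniform given its size. Power is $\mathbb E[|\mathcal R\cap\mathcal H_1|/(|\mathcal H_1|\vee1)]$.

RF-GND uses the partition of $\mathbb R$ cut at the integers in $[-\log m,\log m]$. It is not told that the data are Gaussian, and it knows none of the parameters.

Let $\kappa=\tau^2/(1+K\tau^2)$. For $c\in\{0,\dots,K\}$ and $s\in\mathcal S$, define

$$I(c)=\rho\,c(1-\kappa c),\qquad J(c)=\min\Big\{1,\ I(c),\ \beta+\min_{s'\in\mathcal S}I(|c-s'|)\Big\},$$

$$\Lambda(s)=\max_{0\le a<s<b\le K}\frac{(b-s)J(a)+(s-a)J(b)}{b-a}.$$

The pattern with $c$ raised units has frequency exponent $J(c)$, truncated at the resolution $1/m$. The value $\Lambda(s)$ is the height at $s$ of the highest chord of $J$ that spans $s$.

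**Theorem 3.2.** *In model (4), let $s\in\mathcal S$.*

*(a) If $\Lambda(s)>\beta$, the fraction of the groups with $s$ outliers that RF-GND rejects tends to one in probability.*

*(b) If $\Lambda(s)<\beta$, every sequence of procedures valid at level $\alpha$ has power at most $1-w_s+\alpha+o(1)$.*

**Corollary 3.1.** *Let $\mathcal S=\{s\}$. The power of RF-GND tends to one if*

$$\frac{(I(s-1)\wedge1)+(I(s+1)\wedge1)}{2}>\beta .\tag{5}$$

*If the reverse strict inequality holds, every valid procedure has power at most $\alpha+o(1)$.*

A typical anomalous group has likelihood ratio $m^{I(s)+o(1)}$, so an oracle that knows the model needs $I(s)>\beta$, that is, $\rho>\beta/(s-\kappa s^2)$. Condition (5) replaces $I(s)$ by the average of its two truncated neighbors.

For $s\ge2$, the condition reads $\rho>\rho^*$, where

$$\rho^*=\max\left\{\frac{\beta}{s-\kappa(s^2+1)},\ \frac{2\beta-1}{\min_{c=s\pm1}c(1-\kappa c)}\right\}.$$

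This is finite for every $\beta<1$. The first term differs from the oracle boundary only by $\kappa<1/K$ in the denominator. When $\tau=0$ and $\beta\le s/(s+1)$, the two boundaries coincide.

For $s=1$, the condition is $\rho>\beta/(1-2\kappa)$ together with $\beta<1/2$. In this case no signal strength suffices when $\beta>1/2$.

In both cases, (3) shows that exchangeability-based procedures with $n=o(m^\beta)$ reference groups have power at most $\alpha+o(1)$, even where RF-GND has full power.

Different outlier counts can also mask one another. Take $K=10$, $\mathcal S=\{1,2,3\}$ and $\rho$ large. Groups with two or three outliers are found for every $\beta<1$. For groups with one outlier, $\Lambda(1)=(\beta/2)\vee(1/4)$, so the critical value of $\beta$ falls from $1/2$ to $1/4$.

### 3.4 Exact optimality for log-concave outlier counts

The measure in Theorem 2.1(b) may depend on $z$. We now give a family in which one measure attains the bound everywhere, so that RF-GND is optimal including constants.

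Inliers and outliers are drawn independently from unknown, mutually absolutely continuous laws $F$ and $G$, with $r=dG/dF$. The outlier set is uniform given its size, which equals $c$ with probability $w_c$, where $w_0>0$. Assume that $\omega_c=w_c/\binom Kc$ is log-concave without internal zeros. By Newton's inequalities, this holds when the number of outliers is a sum of at most $K$ independent Bernoulli variables.

The density of $Q$ with respect to $F^{\otimes K}$ is $q(z)=\sum_{O\subseteq[K]}\omega_{|O|}\prod_{j\in O}r(z_j)$. With $\psi(x)=\sum_c w_cx^c$, define

$$\ell^*(z)=\frac{\prod_{j=1}^K\psi(r(z_j))^{1/K}}{q(z)}.$$

For $D\in(0,1]$, let $\alpha^*(D)$ be the average over $(0,D)$ of the quantile function of $\ell^*(Z)$, $Z\sim Q$.

**Theorem 3.3.** *In this model $\check q/q=\ell^*$, and the following hold.*

*(a) Let RF-GND use nested partitions that generate the $\sigma$-field of $\mathcal X$ and have $L_m$ cells, where $L_m^K\log m=o(m)$. If $\alpha>\alpha^*(D)$, then $\mathbb P(|\mathcal R_{\rm RF}|\ge mD)\to1$.*

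*(b) Every sequence of procedures valid at level $\alpha$ satisfies $\limsup_m\mathbb P(|\mathcal R|\ge mD)\le\alpha/\alpha^*(D)$.*

Thus $\alpha^*(D)$ is the critical FDR level for reliably rejecting a fraction $D$ of the groups. If a group has one outlier with probability $\pi$ and none otherwise, $\ell^*(z)$ is the geometric mean of the numbers $1-\pi+\pi r(z_j)$ divided by their arithmetic mean. If the outlier count is binomial with $K$ trials, then $\ell^*\equiv1$.

## 4 Discussion

Conditional independence within clean groups can replace a reference set for group-level novelty detection. The information it supplies is described by the log-convex minorant, at the population level, in finite samples, and on the scale of detection boundaries. The resulting guarantee also tolerates arbitrary dependence among the group distributions, and hence a further level of hierarchy.

The approach has limits. No reference-free method has nontrivial power when units are contaminated independently. The lower bounds concern procedures that leave the law of the non-null groups unrestricted, as conformal procedures do, and a narrower alternative model might allow more. RF-GND uses a fixed partition and conservative confidence bounds, so it is suited to large $m$ and low-dimensional unit summaries. We have not evaluated it numerically.

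Three questions are left open. With group effects, we have found the detection boundary but not the exact optimum at a fixed distribution. We do not know whether a reference set too small for conformal methods can move the boundary in Theorem 3.2. Finally, reference-free unit-level detection would need a further assumption to decide which units of an anomalous group are the inliers.

## A Proofs

We use two standard facts. First, let a balanced map have law $(\lambda_\sigma)$. For any distribution $P$ and sets $A_1,\dots,A_K$, balance gives

$$\prod_jP(A_j)=\prod_\sigma\Big\{\prod_jP(A_{\sigma(j)})\Big\}^{\lambda_\sigma}.$$

By Hölder's inequality, every de Finetti measure $\nu$ therefore satisfies

$$\nu(A_1\times\dots\times A_K)\le\prod_\sigma\nu(A_{\sigma(1)}\times\dots\times A_{\sigma(K)})^{\lambda_\sigma}.\tag{6}$$

Second, if $V$ is a sum of independent Bernoulli variables and $\bar v=\mathbb EV$, then

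$$\mathbb P\big(|\sqrt V-\sqrt{\bar v}|>\sqrt t\big)\le2e^{-t}.\tag{7}$$

Indeed, the Chernoff exponent for either tail at $v$ is at least $v\log(v/\bar v)-v+\bar v\ge(\sqrt v-\sqrt{\bar v})^2$.

### A.1 Proof of Proposition 2.1

*Proof.* Condition on $(P_i)_{i\in\mathcal H_0}$. Let $V_c$ be the number of null groups with $C_i=c$, and let $T=(V_{s-1}+1)(V_{s+1}+1)$. For null $i$, the binomial probabilities $b_i(c)=\mathbb P(C_i=c)$ satisfy

$$b_i(s)^2=g\,b_i(s-1)\,b_i(s+1),\qquad g=\frac{(s+1)(K-s+1)}{s(K-s)}.$$

By the arithmetic–geometric mean inequality, for null $i\ne k$,

$$b_i(s)b_k(s)\le\frac g2\big\{b_i(s-1)b_k(s+1)+b_i(s+1)b_k(s-1)\big\}.$$

Let $T_{ik}$ be $T$ computed without groups $i$ and $k$. It is symmetric in $i,k$ and independent of $(C_i,C_k)$. It equals $T$ when $C_i=C_k=s$, and it equals $V_{s-1}V_{s+1}$ when $(C_i,C_k)=(s-1,s+1)$. Summing over ordered pairs of null groups,

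$$\mathbb E\frac{V_s(V_s-1)}{T}=\sum_{i\ne k}b_i(s)b_k(s)\,\mathbb E\frac1{T_{ik}}\le g\,\mathbb E\sum_{i\ne k}\frac{\mathbb 1\{C_i=s-1,\,C_k=s+1\}}{(V_{s-1}V_{s+1})\vee1}\le g.$$

Put $y=(\mathbb E[V_s^2/T])^{1/2}$. Since $T\ge1$, we have $y^2\le g+\mathbb E[V_s/\sqrt T]\le g+y$, so $y\le\gamma$. As $M_c\ge V_c$, it follows that $\sum_{i\in\mathcal H_0}\mathbb E[e_i]\le my/\gamma\le m$.

When the rule rejects, its false discovery proportion is $V_s/M_s\le(\alpha/m)\sum_{i\in\mathcal H_0}e_i$. Taking expectations bounds the FDR by $\alpha$. $\square$

### A.2 Proof of Lemma 2.1

*Proof.* Suppose that $f^{\otimes K}\le u$ and $f^{\otimes K}(z)>0$. For every balanced $\sigma$,

$$\log f^{\otimes K}(z)=\mathbb E\log f^{\otimes K}(z_\sigma)\le\mathbb E\log u(z_\sigma).$$

Hence $f^{\otimes K}(z)\le\check u(z)$.

Conversely, $\log\check u(z)$ is the minimum of $\sum_\sigma\lambda_\sigma\log u(z_\sigma)$ over $\lambda\ge0$ with $\sum_\sigma\lambda_\sigma|\sigma^{-1}(j)|=1$ for all $j$. Summing these constraints shows that they already force $\sum_\sigma\lambda_\sigma=1$. By linear programming duality, there is $a\in\mathbb R^K$ with

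$$\sum_ja_j=\log\check u(z),\qquad \sum_ja_{\sigma(j)}\le\log u(z_\sigma)\quad\text{for every map }\sigma.$$

The set of such $a$ is convex and invariant under the permutations that fix $z$. By averaging, we may assume that $a_j=a_k$ whenever $z_j=z_k$. Set $f(z_j)=e^{a_j}$, and $f=0$ elsewhere. Then $f^{\otimes K}\le u$ and $f^{\otimes K}(z)=\check u(z)$. $\square$

### A.3 Proof of Theorem 2.1

*Proof.* Write $\mathrm{vol}$ for counting or Lebesgue measure. The minimum in (1) may be taken over the finitely many vertices of a fixed polytope, so $\check q$ is continuous.

(a) Fix $z$ and $\epsilon>0$. Choose bounded open neighborhoods $U_j$ of $z_j$ such that $q\le(1+\epsilon)q(z_\sigma)$ on $\prod_jU_{\sigma(j)}$ for every map $\sigma$, and $\check q(z)\le(1+\epsilon)\check q$ on $U=\prod_jU_j$. For Borel sets $A_j\subseteq U_j$, apply (6) with the balanced map that is optimal at $z$. Using $\nu\le Q$ and balance,

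$$\nu\Big(\prod_jA_j\Big)\le\prod_\sigma\Big\{(1+\epsilon)q(z_\sigma)\prod_j\mathrm{vol}(A_{\sigma(j)})\Big\}^{\lambda_\sigma}=(1+\epsilon)\check q(z)\prod_j\mathrm{vol}(A_j).$$

This inequality extends from rectangles to all Borel subsets of $U$. So the density of $\nu$ is at most $(1+\epsilon)^2\check q$ almost everywhere on $U$. Cover $\mathcal X^K$ by countably many such sets, and let $\epsilon\downarrow0$ along a sequence.

(b) Take $f$ from Lemma 2.1 with $u=q$. For each distinct value $y$ in $z$, choose a continuous $\varphi_y:\mathcal X\to[0,1]$ with $\varphi_y(y)=1$, so that the supports are compact and disjoint. Put $\tilde f=(1-\epsilon)^{1/K}\sum_yf(y)\varphi_y$.

If the supports are small enough, then $q\ge(1-\epsilon)q(z_\sigma)$ on the product of supports containing $z_\sigma$, for each $\sigma$. Hence $\tilde f^{\otimes K}\le q$. This is the density of a de Finetti measure, and it equals $(1-\epsilon)\check q(z)$ at $z$. $\square$

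### A.4 Proof of Theorem 2.2

*Proof.* Condition on $(P_i)_{i\in\mathcal H_0}$. Let $\nu$ be the mass function of $\sum_{i\in\mathcal H_0}P_i^{\otimes K}$ on $[L]^K$, and let $V(z)$ be the number of null groups of type $[z]$. Then $V(z)$ is a sum of independent Bernoulli variables, and $\mathbb EV(z)=|[z]|\nu(z)$. By (7) and a union bound, with probability at least $1-\delta$,

$$\Big|\sqrt{V(z)}-\sqrt{|[z]|\nu(z)}\Big|\le\sqrt t\quad\text{for all }z.$$

On this event, $V\le M$ gives $\nu\le u$. Then (6) gives $\nu\le\check u$, and hence $V\le\hat V$. Thus, in each observed type, the fraction of null groups is at most the common value of $\hat\ell_i$ on that type.

Given the data, $k^*$ is fixed, and the probability $\phi_i$ that group $i$ is rejected is constant within types. On the event above, the conditional expectation of the false discovery proportion is therefore

$$\frac{\sum_{i\in\mathcal H_0}\phi_i}{k^*\vee1}\le\frac{\sum_{i=1}^m\phi_i\hat\ell_i}{k^*\vee1}=\frac{\hat\ell_{(1)}+\dots+\hat\ell_{(k^*)}}{k^*\vee1}\le\tilde\alpha .$$

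So the FDR is at most $\tilde\alpha+\delta=\alpha$. $\square$

### A.5 Proof of Lemma 3.1

*Proof.* Generate $m$ labeled groups independently as follows. With probability $1/(1+|\iota|)$, draw $Z\sim Q$ and label it null with probability $h(Z)$. Otherwise, draw $Z$ from $\iota/|\iota|$ and label it null.

Given the labels, the groups are independent. Null groups follow the normalization of $hQ+\iota$, and non-null groups follow the normalization of $(1-h)Q$. By validity, the expected false discovery proportion is at most $\alpha$.

With probability $(1+|\iota|)^{-m}\ge e^{-m|\iota|}$, every group is drawn from $Q$. Conditionally on that event, the expected false discovery proportion is the left side of the claimed inequality. $\square$

### A.6 Proof of Theorem 3.1

*Proof.* (a) By (7), with probability at least $1-\delta$,

$$\Big|\sqrt{M(z)}-\sqrt{m|[z]|q(z)}\Big|\le\sqrt t\quad\text{for all }z.\tag{8}$$

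Assume (8), and note that $t\ge\log2$. Then $u\le2mq+8t\le8t\,mq_m$, so $\check u\le8t\,m\check q_m$. Since $m\check q_m\ge1$,

$$\hat V(z)\le2|[z]|\check u(z)+2t\le18\,t\,m|[z]|\,\check q_m(z).$$

If $mq(z)\ge4t$, then $M(z)\ge m|[z]|q(z)/4\ge m|[z]|q_m(z)/8$, and so $\hat V(z)/M(z)\le144\,t\,\ell_m(z)$. If $mq(z)<4t$, then $\ell_m(z)\ge1/(4t+1)$, and so $144\,t\,\ell_m(z)\ge1$. This proves (a).

(b) For each type $[z]$, let $f_z$ be the maximizer in Lemma 2.1 with $u=q_m$. The function $f_z^{\otimes K}/q_m$ takes values in $[0,1]$, equals $\ell_m$ on $[z]$, and is supported on at most $(K\wedge L)^K$ points. Define

$$h=\frac1{N(K\wedge L)^K}\sum_{[z]}\frac{f_z^{\otimes K}}{q_m}.$$

Then $e\,\ell_m/C\le h\le1$ and $\sum_yh(y)\le1$. Moreover, $hq+h/m=hq_m$ is the mass function of a de Finetti measure. Lemma 3.1 with $\iota=h/m$ gives (b).

By Markov's inequality, the average of $\ell_m(Z_i)$ over $\mathcal R$ exceeds $\tilde\alpha/(144t)$ with probability at most $144\,t\,C\alpha'/\tilde\alpha$. If it does not and (8) holds, then $\sum_{i\in\mathcal R}\hat\ell_i\le\tilde\alpha|\mathcal R|$, so $k^*\ge|\mathcal R|$. $\square$

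### A.7 Proof of Theorem 3.2

*Proof.* The covariance of $W\mathbf 1+\xi$ has inverse $\mathrm{Id}-\kappa\mathbf 1\mathbf 1^\top$. Hence, at points within bounded distance of $\mu_m\mathbf 1_O$, the Gaussian density with mean $\mu_m\mathbf 1_{O'}$ is

$$m^{-\rho\{|O\triangle O'|-\kappa(|O|-|O'|)^2\}+o(1)}.$$

For given $|O'|$, this is largest when $O$ and $O'$ are nested. Therefore the density $q$ of $Q$ satisfies, uniformly over bounded $y$,

$$q(\mu_m\mathbf 1_O+y)=m^{-J_0(|O|)+o(1)},\qquad J_0(c)=\min\Big\{I(c),\ \beta+\min_{s'\in\mathcal S}I(|c-s'|)\Big\}.\tag{9}$$

Note that $J=J_0\wedge1$. Fix $B>0$, and let $E$ be the event $\{|W|\le B,\ \|\xi\|_\infty\le B\}$.

(a) Consider a group $z$ with $|O|=s$ for which $E$ holds, and let $a<s<b$ attain $\Lambda(s)$. Draw $c\in\{a,b\}$ with mean $s$. Then draw $\sigma(1),\dots,\sigma(c)$ uniformly from $O$, and the remaining values uniformly from $[K]\setminus O$. This map is balanced.

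For large $m$, the cell containing $z_\sigma$ is a unit cube whose points are within sup-norm distance $2B+1$ of $\mu_m\mathbf 1_{[c]}$. By (9), its probability plus $1/m$ is $m^{-J(c)+o(1)}$. For the discretized law, at the cell of $z$, we thus have

$$\check q_m\le m^{-\Lambda(s)+o(1)},\qquad q_m\ge m^{-\beta+o(1)},$$

uniformly over such groups. Since $t=O(\log m)$ and $\Lambda(s)>\beta$, Theorem 3.1(a) shows that, with probability tending to one, all these groups have $\hat\ell_i\le\tilde\alpha$ and are rejected. They form a fraction $\mathbb P(E)+o_P(1)$ of the groups with $s$ outliers. Letting $B\to\infty$ proves (a).

(b) We construct a population of clean groups that accounts for the groups with $s$ outliers. The inequality $\Lambda(s)<\beta$ says that

$$\frac{J(b)-\beta}{b-s}<\frac{\beta-J(a)}{s-a}\quad\text{for all }a<s<b.$$

Choose $\theta$ strictly between the largest left side and the smallest right side. The line $A(c)=\beta+\theta(c-s)$ then satisfies $A(s)=\beta$, and $A(c)>J(c)$ for all $c\ne s$.

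For each $O\subseteq[K]$, let $G_O$ be the sub-probability law of $W\mathbf 1+\xi+\mu_m\mathbf 1_O$ on $E$. Let $\Gamma_x$ be $N(x,1)$ restricted to $[x-B,x+B]$. Define

$$\nu_1=\frac{w_s}{\binom Ks}\sum_{O\subseteq[K]}m^{-A(|O|)}G_O=\frac{w_s\,m^{-A(0)}}{\binom Ks}\,\mathbb E\Big[\mathbb 1\{|W|\le B\}\big(\Gamma_W+m^{-\theta}\Gamma_{W+\mu_m}\big)^{\otimes K}\Big].$$

The second expression shows that $\nu_1$ is a de Finetti measure. The terms of the sum fall into three classes.

1. The terms with $|O|=s$ sum to $Q_s^E$, the part of $Q$ that comes from $\{|O|=s\}\cap E$.
2. The terms with $A(|O|)>1$ sum to a measure $\iota_0$ of mass $o(1/m)$.
3. For the remaining terms, $c=|O|$ satisfies $J(c)<A(c)\le1$, so $J_0(c)=J(c)<A(c)$. Each $G_O$ has a uniformly bounded density and is supported within sup-norm distance $2B$ of $\mu_m\mathbf 1_O$. By (9), these terms sum to a measure $\zeta\le\eta_mQ$ with $\eta_m\to0$.

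Let $Q_0$ be the null part of $Q$, which is a de Finetti measure. Since $Q_0+Q_s^E\le Q$, we may write

$$\frac{Q_0+Q_s^E+\zeta}{1+\eta_m}=hQ$$

with $h$ permutation invariant and $0\le h\le1$. Then $hQ+\iota_0/(1+\eta_m)=(Q_0+\nu_1)/(1+\eta_m)$ is a de Finetti measure.

Call a group *marked* if it is null, or if $|O|=s$ and $E$ holds. Then $\mathbb P(\text{marked}\mid Z)\le(1+\eta_m)h(Z)$. By Lemma 3.1, the expected proportion of marked groups in $\mathcal R$ is at most $\alpha+o(1)$.

Let $R_0$, $R_1$ and $R'$ count the null, non-null, and marked non-null rejections, respectively. Since $R'\le R_1\le|\mathcal H_1|$,

$$\frac{R'}{|\mathcal H_1|\vee1}\le\frac{R_0+R'}{(R_0+R_1)\vee1}.$$

So marked groups contribute at most $\alpha+o(1)$ to the power. Unmarked groups contribute at most $1-w_s\mathbb P(E)$. Letting $B\to\infty$ proves (b). $\square$

### A.8 Proof of Corollary 3.1

*Proof.* The function $\bar I=I\wedge1$ is concave and $J\le\bar I$. Every chord in the definition of $\Lambda(s)$ therefore lies below $\bar I$ at $s-1$ and $s+1$. Thus $\Lambda(s)\le\{\bar I(s-1)+\bar I(s+1)\}/2$, and the negative statement follows from Theorem 3.2(b) with $w_s=1$.

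Now assume (5). By concavity, $\bar I(s)>\beta$. For $0\le c<K$, the bound $\kappa<1/K$ gives

$$|I(c+1)-I(c)|=\rho|1-\kappa(2c+1)|\le I(1),$$

so $\bar I(s\pm1)>\beta-I(1)$.

We have $J(s\pm1)=\bar I(s\pm1)\wedge\{\beta+I(1)\}$. If both minima are attained by the first term, then $J(s-1)+J(s+1)>2\beta$ by (5). Otherwise one of them equals $\beta+I(1)$ and the other exceeds $\beta-I(1)$, so the same inequality holds. Hence $\Lambda(s)>\beta$, and Theorem 3.2(a) applies. $\square$

### A.9 Proof of Theorem 3.3

*Proof.* We first show that $\ell^*\le1$. The argument mirrors the classical derivation of Minkowski-type inequalities from the Alexandrov–Fenchel inequality.

Fix $z'\in\mathcal X^{K-2}$, and let $p_c$ be the elementary symmetric polynomials of the numbers $r(z'_j)$. Then

$$q(x,y,z')=b_0+b_1\{r(x)+r(y)\}+b_2\,r(x)r(y),\qquad b_k=\sum_c\omega_{c+k}\,p_c .$$

The sequence $(p_c)$ is positive and log-concave by Newton's inequalities. A convolution of nonnegative log-concave sequences without internal zeros is log-concave (Hoggar, 1974). Applying this to $(\omega_c)$ and the reversal of $(p_c)$ gives $b_1^2\ge b_0b_2$. Hence

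$$q(x,y,z')^2-q(x,x,z')\,q(y,y,z')=(b_1^2-b_0b_2)\{r(x)-r(y)\}^2\ge0.$$

It follows that $H=1/\ell^*$ also satisfies $H(x,y,z')^2\ge H(x,x,z')H(y,y,z')$. Moreover, $H=1$ on constant tuples, because $q(x,\dots,x)=\psi(r(x))$.

Among the resamples $z_\sigma$ that minimize $H$, choose one whose largest multiplicity is greatest. Suppose that it is not constant, and write it as $(x,y,z')$ with $x$ a most frequent value and $y\ne x$. By minimality, $H(y,y,z')\ge H(x,y,z')$, so the inequality gives $H(x,x,z')\le H(x,y,z')$. Then $(x,x,z')$ is a minimizer with a larger multiplicity, which is a contradiction. The minimum is therefore $1$, and $\ell^*(z)\le1$.

Thus $f=\psi(r)^{1/K}$ satisfies $f^{\otimes K}\le q$, and Lemma 2.1 gives $\check q\ge f^{\otimes K}$. The balanced map that is constant at a uniformly chosen index gives the reverse inequality. So $\check q/q=\ell^*$.

(b) The measure $\ell^*Q=(fF)^{\otimes K}$ is a de Finetti measure. By Lemma 3.1, the expected average of $\ell^*(Z_i)$ over $\mathcal R$ is at most $\alpha$. When $|\mathcal R|\ge mD$, this average is at least the average of the $\lceil mD\rceil$ smallest values $\ell^*(Z_i)$. The latter converges almost surely to $\alpha^*(D)>0$, which proves (b).

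(a) Let $A_j$ be the cell containing $X_{1,j}$, and let $\bar q$ be the mass function of the discretized group. Here $t=O(\log m)$, so we can choose $\eta_m\to0$ with $m(\eta_m/L_m)^K/t\to\infty$.

The cells with $F$-mass below $\eta_m/L_m$ have total $F$-mass at most $\eta_m$, and hence total $G$-mass $o(1)$. With probability tending to one, no $A_j$ is such a cell. In that case $\bar q(A_1,\dots,A_K)$ and all the values $\bar q(A_j,\dots,A_j)$ are at least $w_0(\eta_m/L_m)^K$, which is of larger order than $t/m$.

Bound $\check u$ using the constant balanced map, and apply (8). This gives

$$\hat\ell_1\le\frac{\prod_j\bar q(A_j,\dots,A_j)^{1/K}}{\bar q(A_1,\dots,A_K)}+o_P(1).$$

The ratio on the right is $\ell^*(Z_1)$ with each $r(X_{1,j})$ replaced by $G(A_j)/F(A_j)$. By martingale convergence and $Q\ll F^{\otimes K}$, it converges almost surely to $\ell^*(Z_1)$.

By boundedness and symmetry in the groups, $m^{-1}\sum_i\{\hat\ell_i-\ell^*(Z_i)\}_+\to0$ in $L^1$. The $\lceil mD\rceil$ groups with the smallest $\ell^*$ therefore have average $\hat\ell_i$ at most $\alpha^*(D)+o_P(1)$. Since $\tilde\alpha\to\alpha>\alpha^*(D)$, we have $k^*\ge mD$ with probability tending to one. $\square$
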